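# Memorisation, convergence and latent recovery from one bidiagonal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear generative model copies a small training set, comes to agree with an independently trained model as the data grow, and finds the leading latent factor only beyond a sharp threshold. Maillard and Goldt computed these three effects exactly for spiked Gaussian data and related the last two to statistical distances. Their derivation uses the Marchenko–Pastur theorem, the BBP theorem for eigenvectors, and a Stieltjes-transform analysis of a second outlier. How much random matrix theory does the result need? Here we prove it without quoting any. In a basis that makes the data matrix bidiagonal, one Cauchy–Schwarz inequality, which is sharp on geometric sequences, reduces both phase transitions to maximising a rational function on $[0,1]$. The same reduction, started from the latent vector, gives the convergence overlap. We also improve the upper bound on the Kullback–Leibler divergence.

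## 1 Introduction

When has a generative model learnt a distribution rather than a training set? Kadkhodaie *et al.* [1] proposed training two models on disjoint data and giving them the same latent vector. With few samples, each model returns one of its own training images. With many, the two outputs nearly coincide. Wang *et al.* [2] studied this agreement for linear denoisers using deterministic equivalents.

Maillard and Goldt [3] (MG) showed that agreement of outputs is distinct from recovery of latent structure. For Gaussian data with one spike, they computed a memorisation overlap $m$, a convergence overlap $q$ and a subspace overlap $Q$. They then tied $q$ to the Kullback–Leibler divergence and $Q$ to the maximum-sliced distance. This characterisation, given as a series of formulas in their Sections 2 and 3, is the theorem we prove.

Its difficult parts concern the edge of the spectrum. MG obtain $Q$ from the eigenvector form of the Baik–Ben Arous–Péché (BBP) transition [4], whose usual proofs study a resolvent and need the limiting spectrum and its edge as inputs [5–7]. For the maximum-sliced distance, they carry out another outlier calculation, in which both edges must be considered. A variational route is also known. Peng [8] sliced the sphere by overlap with the spike, using Gaussian comparison for upper bounds and resolvents for lower bounds. Han [9] found the one-variable functions that govern both transitions. The two-sided free-probability theory of Bandeira *et al.* [10] established the second transition, which they call Han's conjecture. Stojnic [11] treats general covariances by Gaussian comparison, with a separate two-replica argument for the lower bound.

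Here we use a basis in which the upper and lower bounds are both elementary. The bidiagonal reduction of a Gaussian matrix goes back to Trotter [12] and Silverstein [13], see also [14]. Bloemendal and Virág [15] started it from the spike to study critical fluctuations. Our contribution is a two-sided inequality in this basis, Lemma 3, that replaces both outlier calculations, together with a symmetry argument that treats $q$ and $Q$ alike. We state the results on overlaps in Section 2 and those on distances in Section 3. The supplement contains complete proofs, including that of the reduction itself.

## 2 The three overlaps of a linear generative model

Fix $\beta,\sigma\ge0$ and let $u\in\mathbb R^d$ be a unit vector. Draw independent samples $x_1,\dots,x_n\sim\mathsf N(0,\Sigma)$ and a latent vector $z\sim\mathsf N(0,I)$, and set

$$
\Sigma=I+\beta uu^\top,\qquad S=\frac1n\sum_{\mu=1}^n x_\mu x_\mu^\top,\qquad \hat\Sigma=S+\sigma^2I,\qquad \tilde x=\hat\Sigma^{1/2}z .
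$$

Let $v$ be drawn uniformly from the unit top eigenvectors of $\hat\Sigma$. A prime denotes the same object for an independent data set and the *same* $z$. With $\cos(x,y)=\langle x,y\rangle/(|x||y|)$, the overlaps of MG are

$$
m=\mathbb E_z\max_\mu|\cos(x_\mu,\tilde x)|,\qquad q=\mathbb E_z|\cos(\tilde x,\tilde x')|,\qquad Q=|\langle v,v'\rangle| .
$$

We let $d\to\infty$, either with $n$ fixed or in the *proportional regime* $n/d\to\gamma\in(0,\infty)$. Limits of random quantities are almost sure unless stated otherwise.

Put $c=\gamma^{-1/2}$ and $\lambda_\pm=(1\pm c)^2$. We write $\mathbb E_\gamma$ for the average over the Marchenko–Pastur distribution $\mu_\gamma$. It has mass $(1-\gamma)_+$ at zero and density $\gamma\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$ on $[\lambda_-,\lambda_+]$.

### 2.1 Memorisation fades while the number of samples is still finite

**Theorem, part (a).** *For fixed $n$, with $g\sim\mathsf N(0,I_n)$,*

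$$
m\to m_n:=\mathbb E\,\frac{\max_\mu|g_\mu|}{\sqrt{n\sigma^2+|g|^2}},\qquad\text{and}\qquad m_n\sim\sqrt{\frac{2\log n}{n(1+\sigma^2)}}\quad\text{as } n\to\infty. \tag{1}
$$

*In the proportional regime, $m\to0$.*

In particular, $m_1=1$ when $\sigma=0$. The reason for (1) is that an output is distributed as a Gaussian combination of nearly orthogonal training samples, plus noise (Section A.2).

### 2.2 Two outputs agree only along their shared latent vector

**Theorem, part (b).** *In the proportional regime,*

$$
q\to q_\gamma:=\frac{\big(\mathbb E_\gamma\sqrt{\lambda+\sigma^2}\big)^2}{1+\sigma^2}. \tag{2}
$$

*For fixed $n$ and $\sigma=0$, the variable $\sqrt d\cos(\tilde x,\tilde x')$ converges in law to $\mathsf N(0,1)$, and $\mathbb Eq\sim\sqrt{2/(\pi d)}$.*

The fixed-$n$ calculation of MG also takes $\sigma=0$. For $\sigma>0$ the outputs share the term $\sigma z$, which is not negligible.

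To prove (2), we show that each output has cosine $\sqrt{q_\gamma}$ with $z$, while the remaining components of the two outputs are nearly orthogonal (Section A.3).

### 2.3 Latent recovery is a maximisation in one variable

**Theorem, part (c).** *In the proportional regime, both $Q$ and $\langle v,u\rangle^2$ converge to*

$$
Q_\gamma:=\begin{cases}0,&\beta^2\gamma\le1,\\[1mm] \dfrac{\beta^2\gamma-1}{\beta(1+\beta\gamma)},&\beta^2\gamma>1.\end{cases} \tag{3}
$$

For a unit vector $x$, let $r$ be the sine of the angle between $\Sigma^{1/2}x$ and $u$. Section A.4 gives the asymptotically sharp bound

$$
x^\top Sx\le(1+\beta)\frac{(1+cr)^2}{1+\beta r^2}+o(1).
$$

The transition occurs when the maximiser of the right side leaves the endpoint $r=1$. One argument covers the cases below, at and above the threshold.

## 3 The same basis determines both statistical distances

Following MG, we compare the learnt law $\hat{\mathsf P}=\mathsf N(0,\hat\Sigma)$ with the regularised truth $\mathsf P_\sigma=\mathsf N(0,\Sigma+\sigma^2I)$. We work in the proportional regime.

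### 3.1 Convergence bounds the Kullback–Leibler divergence on both sides

Let $\mathcal D=d^{-1}\,\mathbb E\,D_{\rm KL}(\hat{\mathsf P}\,\|\,\mathsf P_\sigma)$ and $\kappa=\big((1-c)_+^2+\sigma^2\big)/(1+\sigma^2)$.

**Theorem, part (d).** *With the right side read as $+\infty$ when $\kappa=0$,*

$$
-\tfrac12\log q_\gamma\le\liminf\mathcal D\le\limsup\mathcal D\le\Big(2+\log\frac1\kappa\Big)\big(1-\sqrt{q_\gamma}\big). \tag{4}
$$

*If $\kappa>0$, then $\mathcal D\to-\frac12\mathbb E_\gamma\log\frac{\lambda+\sigma^2}{1+\sigma^2}$.*

Since $1-\sqrt{q_\gamma}\le1-q_\gamma$ and $1/\kappa\le1+\sigma^{-2}$, this implies the upper bound $2[1+\log(1+\sigma^{-2})](1-q_\gamma)$ of MG. It also implies their refinement $2[1-\log\kappa](1-q_\gamma)$. The proof is in Section B.1.

### 3.2 The maximum-sliced distance is a second maximisation in the same variable

The maximum-sliced distance $d_{\rm MS}$ is the supremum of $|\mathbb E_{\hat{\mathsf P}}F(\langle x,\cdot\rangle)-\mathbb E_{\mathsf P_\sigma}F(\langle x,\cdot\rangle)|$ over $|x|\le1$ and $\|F''\|_\infty\le1$.

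**Theorem, part (e).** *We have*

$$
2d_{\rm MS}=\|S-\Sigma\|_{\rm op}\to\Lambda:=\begin{cases}2\gamma^{-1/2}+\gamma^{-1},&\beta<1+\gamma^{-1/2},\\[1mm] \dfrac{1+\beta}{2\beta\gamma}\big(1+\sqrt{1+4\beta\gamma}\big),&\beta\ge1+\gamma^{-1/2}.\end{cases} \tag{5}
$$

*For fixed $\beta>1$, as $\gamma\to\infty$ (equivalently, $Q_\gamma\to1$),*

$$
\Lambda=\sqrt{\beta(1+\beta)}\,\sqrt{1-Q_\gamma}+O(1-Q_\gamma). \tag{6}
$$

The inequality behind part (c) controls both ends of the spectrum of $S-\Sigma$. Section B.2 therefore needs no further random matrix estimate.

## 4 Discussion: what the bidiagonal basis replaces

A derivation that quotes the BBP theorem is short on the page, so the comparison below includes the results each argument relies on.

| Quantity | Inputs in [3] | Inputs here |
|---|---|---|
| $m$ | Approximation of $\hat\Sigma$ and its square root by projectors | Gram matrix of $n+1$ vectors |
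| $q$, $\mathcal D$ | Marchenko–Pastur theorem, Haar eigenvectors | One corner of a tridiagonal matrix |
| $Q$ | Eigenvector BBP theorem [6], which needs the bulk law and its edge | Lemma 3 and one derivative |
| $d_{\rm MS}$ | A second outlier equation, the Stieltjes transform, comparison of two edges | Lemma 3 and one derivative |

Several ingredients besides the reduction are borrowed. After a change of variable, the functions $f$ and $h$ of Section A.4 are those of Han [9, eq. (1.12) and Remark 4]. Reading the Marchenko–Pastur law from a tridiagonal model is classical [12, 16], as is the geometric form of outlier eigenvectors of tridiagonal matrices with eventually constant entries. The use of Jensen's inequality in B.1, the idea of bounding the logarithm there by a quadratic, and the Taylor argument in B.2 follow MG.

## 5 Closing perspectives

The proof uses rotational invariance throughout, so it is specific to Gaussian data, as is the theorem. Several of the works cited above cover more general ensembles or give finite-size estimates, which we do not attempt. We also leave aside MG's remark on several spikes and their largely numerical study of power-law spectra. It would be interesting to know whether an equally short argument locates the transition of their rotated subspace overlap.

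---

# SUPPLEMENTAL MATERIAL

## A Proofs for the three overlaps

### A.1 Setting and tools

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=GG^\top/n$ and $G$ is a $d\times n$ matrix of independent standard Gaussians. The vector $\hat z=z/|z|$ is uniform on the sphere. Matrix norms are operator norms.

**Concentration.** We use two textbook facts.

- **(F1)** A $\chi^2_k$ variable with $k=O(d)$ equals $k+o(d)$.
- **(F2)** A uniform unit vector in dimension at least $d-2$ has inner product $o(1)$ with an independent unit vector.

In both cases, a deviation of fixed size on the stated scale has probability exponentially small in $d$. By Borel–Cantelli, both facts hold almost surely and uniformly over any $O(d)$ such variables.

If a bounded function of the data and of independent auxiliary variables such as $z$ converges almost surely, then so does its average over those variables. This follows from Fubini's theorem and dominated convergence. For $m$ and $q$, it therefore suffices to find the limits of the cosines.

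**Two independent copies.** Let $P$ project onto a fixed subspace $V$ of dimension $k\le2$. Let $y,y'$ be independent random unit vectors whose laws are invariant under the orthogonal maps fixing $V$ pointwise. Their components in $V^\perp$ have independent uniform directions, so

$$
\langle y,y'\rangle=\langle Py,Py'\rangle+\omega\,|y-Py|\,|y'-Py'|. \tag{A.1}
$$

Here $\omega$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d-k}$, and $\omega\to0$ by (F2).

**Lemma 1** (bidiagonal reduction [12–15]). *Let $w$ be a unit vector independent of $G$. There is a random orthonormal basis $e_1=w,e_2,\dots,e_d$ in which $W=BB^\top$, with $B$ a lower bidiagonal $d\times d$ matrix. Its entries $a_i=B_{ii}$ and $b_i=B_{i+1,i}$ (with $b_d=0$) are nonnegative, vanish for $i>n$, and otherwise satisfy*

$$
na_i^2\sim\chi^2_{n-i+1},\qquad nb_i^2\sim\chi^2_{d-i}.
$$

*Proof.* Condition on $w$ and take it as the first basis vector. Multiply $G$ on the right by an orthogonal matrix, chosen from its first row alone, to turn that row into $(\chi_n,0,\dots,0)$. This leaves $W$ unchanged, and the other rows remain independent standard Gaussians.

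Next apply to rows $2,\dots,d$ an orthogonal map, chosen from their first column alone, to turn that column into $(\chi_{d-1},0,\dots,0)^\top$. This is a change of basis fixing $e_1$. The lower right $(d-1)\times(n-1)$ block is again standard Gaussian.

Repeat on this block until it is empty. Later steps mix only columns $2,\dots,n$ and rows $3,\dots,d$, so they preserve the first row and column. Finally, divide by $\sqrt n$ and add or delete zero columns to obtain a square matrix. ∎

In the proportional regime, (F1) gives

$$
a_i^2=\Big(1-\frac{i-1}n\Big)_++o(1),\qquad b_i\le c+o(1)\qquad\text{uniformly in } i\le d, \tag{A.2}
$$

and $(a_i,b_i)\to(1,c)$ for each fixed $i$. Since $\|B\|\le\max a_i+\max b_i$, the norms of $W$ and $S$ stay bounded.

### A.2 Memorisation at fixed $n$

Given the data, $\tilde x$ has the same law as

$$
n^{-1/2}\sum_\mu g_\mu x_\mu+\sigma\xi,\qquad g\sim\mathsf N(0,I_n),\quad\xi\sim\mathsf N(0,I_d)\quad\text{independent},
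$$

because both are centred Gaussians with covariance $\hat\Sigma$. By (F1) and (F2), each $x_\mu$ differs from the corresponding column of $G$ by $o(\sqrt d)$, and the Gram matrix of $(x_1,\dots,x_n,\xi)/\sqrt d$ tends to $I_{n+1}$. In this representation,

$$
\cos(x_\mu,\tilde x)\to\frac{g_\mu}{\sqrt{n\sigma^2+|g|^2}},
$$

so $m\to m_n$. Since $|g|$ is independent of $g/|g|$,

$$
m_n=\frac{\mathbb E\max_\mu|g_\mu|}{\mathbb E|g|}\;\mathbb E\frac{|g|}{\sqrt{n\sigma^2+|g|^2}} .
$$

The standard estimates $\mathbb E\max_\mu|g_\mu|\sim\sqrt{2\log n}$ and $\mathbb E|g|\sim\sqrt n$ handle the first factor. The second tends to $(1+\sigma^2)^{-1/2}$ by the law of large numbers and bounded convergence. This proves (1). The proportional regime is treated in the next section.

### A.3 Convergence

**Lemma 2.** *In the proportional regime, $\hat z^\top F(S)\hat z\to\mathbb E_\gamma F(\lambda)$ for every continuous $F$ on $[0,\infty)$.*

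*Proof.* As $\|S\|$ is bounded, polynomial approximation reduces the claim to $F(\lambda)=\lambda^k$ with $k\ge1$. The matrix $S-W$ has rank at most two, so $S^k-W^k=\sum_{j<k}S^j(S-W)W^{k-1-j}$ has rank at most $2k$. It has bounded norm and is independent of $\hat z$. Applying (F2) to its eigenvectors, we may replace $S$ by $W$.

Use Lemma 1 with $w=\hat z$. Since $B^\top e_1=a_1e_1$,

$$
\hat z^\top W^k\hat z=a_1^2\,\big[(B^\top B)^{k-1}\big]_{11}.
$$

The matrix $B^\top B$ is tridiagonal, with diagonal entries $a_i^2+b_i^2\to1+c^2$ and adjacent entries $b_ia_{i+1}\to c$. Only its leading $k\times k$ block enters the formula. The limiting entries are those of multiplication by $\lambda(\phi)=1+c^2+2c\cos\phi$ in the orthonormal basis $\sqrt{2/\pi}\,\sin j\phi$, $j\ge1$, of $L^2(0,\pi)$. Hence

$$
\hat z^\top W^k\hat z\to\frac2\pi\int_0^\pi\lambda(\phi)^{k-1}\sin^2\phi\,d\phi=\mathbb E_\gamma\lambda^k .
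$$

The last equality is the substitution $\lambda=\lambda(\phi)$, under which $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}=2c\sin\phi=|\lambda'(\phi)|$. ∎

Put $y=\tilde x/|\tilde x|$. An orthogonal map $O$ fixing $u$ and $z$ preserves the law of the data and sends $\tilde x$ to $O\tilde x$. Thus (A.1) applies conditionally on $z$, with $V=\operatorname{span}(u,z)$.

**The proportional regime.** Lemma 2, with $F(\lambda)=\lambda+\sigma^2$ and with its square root, gives

$$
|\hat\Sigma^{1/2}\hat z|^2\to1+\sigma^2,\qquad\langle y,\hat z\rangle\to\sqrt{q_\gamma}.
$$

For any unit vector $e$ determined by the data, (F2) gives

$$
\langle e,y\rangle=\frac{\langle\hat\Sigma^{1/2}e,\hat z\rangle}{|\hat\Sigma^{1/2}\hat z|}\to0 .
$$

This holds uniformly over the $n$ vectors $e=x_\mu/|x_\mu|$. Hence $m\to0$, which completes part (a).

Taking $e=u$, and noting that $\langle u,\hat z\rangle\to0$, we get $Py=\sqrt{q_\gamma}\,\hat z+o(1)$. The same holds for $y'$, so (A.1) yields $\langle y,y'\rangle\to q_\gamma$. This proves (2).

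**Fixed $n$ and $\sigma=0$.** Let $\Pi$ project onto the range of $G$. By symmetry, $\mathbb E\Pi=(n/d)I$ for $d\ge n$. The vector $\Sigma^{-1/2}y$ lies in this range and has norm at most one, so $|\langle e,y\rangle|\le|\Pi\Sigma^{1/2}e|$ for every $e$. Summing over an orthonormal basis of $V$, which is independent of $G$, gives $\mathbb E|Py|^2\le2(1+\beta)n/d$.

Since $1-|Py|^2\le|y-Py|\le1$, equation (A.1) implies

$$
\mathbb E\,|\langle y,y'\rangle-\omega|\le2\,\mathbb E\big(|Py|^2+|Py'|^2\big)=O(1/d).
$$

Finally, $\sqrt d\,\omega$ converges in law to $\mathsf N(0,1)$ and has bounded second moment, so $\sqrt d\,\mathbb E|\omega|\to\sqrt{2/\pi}$. This completes part (b). ∎

### A.4 Latent recovery

For $y\ne0$, let $r(y)=|y-\langle y,u\rangle u|/|y|\in[0,1]$.

**Lemma 3.** *In the proportional regime, uniformly over unit vectors $y$ and with $r=r(y)$,*

$$
|y^\top Wy-1|\le2cr+c^2r^2+o(1).
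$$

*For each $s\in[0,1)$, there are unit vectors $y$ with $r(y)\to s$ and $y^\top Wy\to(1+cs)^2$.*

*Proof.* Use Lemma 1 with $w=u$, so that $r^2=\sum_{i\ge2}y_i^2$. With $y_{d+1}=0$ we have $y^\top Wy=\sum_i(a_iy_i+b_iy_{i+1})^2$, and therefore

$$
y^\top Wy-1=\sum_ib_i^2y_{i+1}^2-\sum_i(1-a_i^2)y_i^2+2\sum_ia_ib_iy_iy_{i+1}.
$$

Apply (A.2), noting that $1-a_1^2=o(1)$ and $(i-1)/n\le c^2+o(1)$. Up to $o(1)$, each of the first two sums lies in $[0,c^2r^2]$, so their difference has modulus at most $c^2r^2$. By Cauchy–Schwarz, the last term has modulus at most $2cr+o(1)$.

For the second claim, take the unit vector proportional to $(1,s,\dots,s^{d-1})$. Then $y_1^2\to1-s^2$, so $r(y)\to s$. Moreover,

$$
y^\top Wy=\sum_i(a_i+sb_i)^2y_i^2\to(1+cs)^2
$$

by dominated convergence, since $y_i^2\le s^{2(i-1)}$, the coefficients are bounded, and $(a_i,b_i)\to(1,c)$ for each $i$. ∎

We now restore the spike. For a unit vector $x$, put $y=\Sigma^{1/2}x$ and $r=r(y)$. The identity $1=|\Sigma^{-1/2}y|^2=|y|^2\big(r^2+\frac{1-r^2}{1+\beta}\big)$ gives

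$$
|y|^2=\frac{1+\beta}{1+\beta r^2},\qquad\langle x,u\rangle^2=\frac{1-r^2}{1+\beta r^2}. \tag{A.3}
$$

Since $x^\top Sx=y^\top Wy$ and $x^\top\Sigma x=|y|^2$, Lemma 3 yields, uniformly in $x$,

$$
\begin{aligned}
x^\top Sx&\le f(r)+o(1),& f(r)&:=(1+\beta)\frac{(1+cr)^2}{1+\beta r^2},\\
|x^\top(S-\Sigma)x|&\le h(r)+o(1),& h(r)&:=(1+\beta)\frac{2cr+c^2r^2}{1+\beta r^2}.
\end{aligned}
$$

Every direction of $y$ arises from some $x$. The second claim of the lemma therefore shows that both bounds are asymptotically attained at every $r<1$. By continuity,

$$
\|S\|\to\max_{[0,1]}f,\qquad\|S-\Sigma\|\to\max_{[0,1]}h. \tag{A.4}
$$

The derivative

$$
f'(r)=\frac{2(1+\beta)(1+cr)(c-\beta r)}{(1+\beta r^2)^2}
$$

shows that $f$ has a unique maximiser $r_*$ on $[0,1]$. It equals $1$ if $\beta\le c$ and $c/\beta$ otherwise.

For $x=v$ we have $f(r)\ge\|S\|-o(1)=f(r_*)-o(1)$. Compactness and uniqueness force $r\to r_*$. By (A.3),

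$$
\langle v,u\rangle^2\to\frac{1-r_*^2}{1+\beta r_*^2}=Q_\gamma .
$$

The law of $v$ is invariant under orthogonal maps fixing $u$. Thus (A.1), with $V=\operatorname{span}(u)$, gives $Q=|\langle v,u\rangle\langle v',u\rangle|+o(1)\to Q_\gamma$. This proves part (c). ∎

## B Proofs for the two distances

### B.1 The Kullback–Leibler divergence

Let $\bar\mu_d$ be the expected empirical spectral distribution of $S$. Since $\int F\,d\bar\mu_d=\mathbb E\,\hat z^\top F(S)\hat z$, Lemma 2 and bounded convergence show that $\bar\mu_d\to\mu_\gamma$ weakly. Also $\int\lambda\,d\bar\mu_d=1+\beta/d$.

Put $\rho=\sqrt{(\lambda+\sigma^2)/(1+\sigma^2)}$, so that $\mathbb E_\gamma\rho=\sqrt{q_\gamma}$ and $\mathbb E_\gamma\rho^2=1$. Because $\mathbb E\hat\Sigma=\Sigma+\sigma^2I$, the trace term in the Gaussian divergence cancels on averaging, leaving

$$
\mathcal D=\frac{\log\det(\Sigma+\sigma^2I)-\mathbb E\log\det\hat\Sigma}{2d}=-\int\log\rho\,d\bar\mu_d+O(1/d).
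$$

Both sides are $+\infty$ when $\hat\Sigma$ is singular.

**Lower bound.** Jensen's inequality gives $\mathcal D\ge-\log\int\rho\,d\bar\mu_d+O(1/d)$. The second moments of $\rho$ are bounded, so this integral tends to $\sqrt{q_\gamma}$.

**The limit.** Suppose $\kappa>0$. Then $\int\rho^{-2}d\bar\mu_d$ stays bounded. This is clear if $\sigma>0$. Otherwise $\gamma>1$, and $\operatorname{Tr}S^{-1}\le\operatorname{Tr}W^{-1}$ bounds the integral by $\mathbb E(W^{-1})_{11}$. Now $n/(W^{-1})_{11}$ is the squared distance of the first row of $G$ from the span of the others, a $\chi^2_{n-d+1}$ variable. Hence $\mathbb E(W^{-1})_{11}=n/(n-d-1)=O(1)$.

As $(\log\rho)^2\le\rho^2+\rho^{-2}$, the logarithm is uniformly integrable, and $\mathcal D\to-\mathbb E_\gamma\log\rho$.

**Upper bound.** On the support of $\mu_\gamma$ we have $\rho\ge\sqrt\kappa$. With $t=1-\rho$, it follows that

$$
-\log\rho\le t+\tfrac12\big(1+\log\tfrac1\kappa\big)t^2 .
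$$

For $t\le0$, this follows from $\log(1+|t|)\ge|t|-t^2/2$ and $\kappa\le1$. For $0<t<1$, expand $-\log\rho=\sum_{k\ge1}t^k/k$ and use $\sum_{k\ge3}t^k/k\le t^2\log(1/\rho)$.

Averaging, with $\mathbb E_\gamma t=1-\sqrt{q_\gamma}$ and $\mathbb E_\gamma t^2=2(1-\sqrt{q_\gamma})$, gives (4). This proves part (d). ∎

### B.2 The maximum-sliced distance

Any two centred Gaussian laws on $\mathbb R$ can be realised as $Y$ and $Y+Z$, with $Z$ centred and independent of $Y$. If $\|F''\|_\infty\le1$, Taylor's formula gives $|\mathbb EF(Y+Z)-\mathbb EF(Y)|\le\frac12\mathbb EZ^2$, with equality for $F(t)=t^2/2$. Each slice thus contributes half the difference of the variances. Consequently $2d_{\rm MS}=\|S-\Sigma\|$, which tends to $\max h$ by (A.4).

We have

$$
h'(r)=\frac{2c(1+\beta)(1+cr-\beta r^2)}{(1+\beta r^2)^2}.
$$

If $\beta<1+c$, then $h$ increases on $[0,1]$ and its maximum is $h(1)=2c+c^2$. Otherwise the maximiser is the root $r=(c+\sqrt{c^2+4\beta})/(2\beta)\le1$ of $\beta r^2=1+cr$. At this root $1+\beta r^2=2+cr$, so $h(r)=(1+\beta)cr$. Substituting $c=\gamma^{-1/2}$ gives (5).

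Finally, fix $\beta>1$ and let $c\to0$. Equations (5) and (3) give

$$
\Lambda=\frac{(1+\beta)c}{\sqrt\beta}+O(c^2),\qquad\sqrt{\beta(1+\beta)(1-Q_\gamma)}=\frac{(1+\beta)c}{\sqrt{\beta+c^2}} .
$$

The two expressions differ by $O(c^2)=O(1-Q_\gamma)$. This proves (6) and completes the theorem. ∎
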